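\documentclass[12pt]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vk}{{\mathbf k}}
\newcommand{\vj}{{\mathbf j}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cL}{{\mathcal L}}

\begin{document}

\title{On the Averaging Inequality for the Rate of Convergence of Erlang, Engset and Logistic Birth-Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We consider finite birth-death processes in which all birth intensities share one time-dependent factor and all death intensities share another. Three classes of such processes are studied. They contain the Erlang and Engset loss systems, the $M_t/M_t/1/S$ queue and the logistic (SIS and Verhulst) population models. For these classes we prove that the second eigenvalue of the transition matrix over any time interval does not exceed that of the homogeneous process with averaged intensities. Equality holds only when the two factors are proportional, and there is no restriction on their amplitude or frequency. Hence the spectral gap of the averaged process is the best rate of convergence that the mean intensities guarantee. In particular, every periodic variation of the SIS model, other than a change of the time scale, increases its extinction rate; this was known for small amplitudes. The proof shows that the logarithm of the eigenvalue is a concave functional of one of the two factors. For Poisson arrivals and affine service intensities with non-negative coefficients, the inequality extends to a majorization of the whole spectrum. Among the finite $M_t/M_t/n/S$ queues it holds for all factors exactly when $n=1$ or $n=S$.

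\bigskip

\section{Introduction}

This paper deals with the following question: does an inhomogeneous Markov chain approach its limiting regime at least as fast as the homogeneous chain with the same mean intensities? Let $\{X(t),\ t\ge0\}$ be a birth-death process on $\{0,1,\dots,S\}$, $2\le S<\infty$, and let $\vp(t)$ be its distribution at instant $t$. In state $k$ births occur with intensity $\la(t)l_k$ and deaths with intensity $\mu(t)m_k$. The factors $\la(t)$ and $\mu(t)$ are arbitrary non-negative locally integrable functions. We assume that $m_0=l_S=0$, $l_0\ge0$, and that all other $l_k$ and $m_k$ are positive. The main result concerns the following three classes:
\begin{enumerate}[i.]
\item $l_k=1$ for $k<S$, the sequence $m_k$ is non-decreasing, and the numbers $\gamma_k=2m_k-m_{k-1}-m_{k+1}$, $1\le k<S$, are non-negative and satisfy
\begin{equation}\label{classi}
\gamma_{k+1}m_{k+1}\le\gamma_k(m_{k+2}-m_1),\qquad 1\le k\le S-2;
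\end{equation}
\item $l_k=N-k$ for $k<S$, where $N>S$, and $m_k=k$;
\item $l_0=0$, the sequence $l_k/k$, $1\le k\le S$, is non-increasing and concave, and $m_k=k+\kappa k(k-1)$ with $\kappa\ge0$.
\end{enumerate}

Class (i) consists of queues with Poisson input. It allows all affine service intensities $m_k=\beta_0+\beta_1k$, $k\ge1$, with $\beta_0,\beta_1\ge0$. Thus it contains the Erlang loss system $M_t/M_t/S/S$ and the $M_t/M_t/1/S$ queue. It also allows non-linear intensities such as $m_k=1-\theta^k$, $0<\theta<1$. Class (ii) is the Engset loss system with $N$ sources and $S$ servers. Class (iii) consists of population models, whose limiting regime is extinction. It contains the SIS epidemic model ($l_k=k(1-k/S)$, $\kappa=0$), the linear process with a ceiling, and the Verhulst model with density-dependent births and deaths.

Let $\vp^*(t)$ and $\vp^{**}(t)$ correspond to two initial conditions, and put $u_k=\sum_{i\ge k}(p_i^*-p_i^{**})$, $1\le k\le S$. As in \cite{GZ,Three}, the forward Kolmogorov system gives $d\vu/dt=B^*(t)\vu$, where $B^*(t)$ is the transformed reduced intensity matrix. Here $B^*(t)^T=\la(t)U_0+\mu(t)L_0$ with
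\begin{equation}\label{U0L0}
(U_0h)_k=l_kh_{k+1}-l_{k-1}h_k,\qquad (L_0h)_k=m_{k-1}h_{k-1}-m_kh_k .
\end{equation}
Let $W=W(s,t)$ be the transposed Cauchy matrix, so that $\vu(t)^T=\vu(s)^TW$. The eigenvalues of the transition matrix $(p_{ij}(s,t))$ are $1$ and the eigenvalues of $W$. So the second eigenvalue is the spectral radius $\rho(W)$. Put
$$
\La=\int_s^t\la(\tau)\,d\tau,\qquad M=\int_s^t\mu(\tau)\,d\tau .
$$
Denote by $-\alpha(\La,M)$ the largest eigenvalue of $\La U_0+ML_0$. Then $\alpha(\La,M)$ is the decay parameter (spectral gap) of the homogeneous process with intensities $\La l_k$ and $Mm_k$. It is homogeneous of degree one in $(\La,M)$.

The main contribution of the paper is the \emph{averaging inequality}
\begin{equation}\label{main}
\rho(W(s,t))\le e^{-\alpha(\La,M)}
\end{equation}
for classes (i)--(iii). It is strict unless $\la$ and $\mu$ are proportional on $[s,t]$. So, for given means, constant intensities are the slowest, and every lower estimate of the spectral gap of the homogeneous process (see, for example, \cite{DZ,DZP}) also bounds the rate of the inhomogeneous one. Some restriction on $l_k$ and $m_k$ is needed: we show that \eqref{main} fails for every finite queue with several servers and at least one waiting place.

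Zeifman et al.\ \cite{Three} compare the methods of the logarithmic norm, of Lyapunov functions and of differential inequalities. They show that these are sharp for finite homogeneous birth-death processes, and they stress that for periodic intensities the bounds involve only the mean values. This raises the question of the best bound of that kind. Granovsky and Zeifman \cite{GZ} reach the averaged gap with the logarithmic norm for two stable queues with infinite waiting room, $M_t/M_t/1$ and heavily loaded $M_t/M_t/n$. For $M_t/M_t/1/S$ the inequality \eqref{main} can also be obtained from a quadratic Lyapunov function with geometric weights. Bounds for the inhomogeneous Erlang system are given in \cite{DZ,Z09}. Example~1 below shows that for this system the $l_1$ logarithmic norm with constant weights can lose a factor close to two in the exponent, however the weights are chosen.

For the SIS model, faster extinction under periodic forcing was predicted by large-population approximations \cite{AKM,Bac}. The closest rigorous result is due to Pollett \cite{Pol}. He proves, for every $S\ge2$, that the homogeneous extinction rate is convex in the two coefficients, and that sufficiently small non-proportional periodic perturbations increase it. We remove the smallness assumption and extend the convexity from constant to time-dependent death intensities. The general comparison theorem for periodic positive systems \cite{CGP} does not give \eqref{main}: it uses geometric means of the off-diagonal entries and bounds the spectral radius from below.

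Our method is based on \emph{log-concavity}. We show that $\ln\rho(W)$ is a concave functional of one of the two factors. For a killed Ornstein--Uhlenbeck process with a time-dependent drift term, the analogous fact follows from Pr\'ekopa's theorem \cite{Pre}. For birth-death processes we derive it from an identity for the second variation (Lemma~1). The idea of propagating the signature of a Hessian comes from the theory of Lorentzian polynomials and mixed volumes \cite{BH,SvH}, although no result of that theory is used.

The rest of the paper is organized as follows. Section~2 brings the three classes to a common form. Section~3 proves a general sufficient condition for \eqref{main}. In Section~4 this condition is verified, bounds on the distributions are derived and examples are given. Section~5 treats the remaining eigenvalues, and Section~6 lists the questions left open.

\section{Explicit forms of the reduced intensity matrix}

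By a \emph{bidiagonal pair} we mean two $S\times S$ matrices of the form
$$
(Uh)_k=a_kh_{k+1}-c_kh_k,\qquad (Lh)_k=b_kh_{k-1}-d_kh_k,
$$
where $a_S=b_1=0$, the other $a_k$ and $b_k$ are positive, and $c_k$, $d_k$ are real. For $1\le k<S$ put
$$
q_k=a_kb_{k+1},\qquad x_k=c_k-c_{k+1},\qquad y_k=d_{k+1}-d_k,
$$
and let $q_0=q_S=0$. For each class we choose a constant similarity transformation that turns $U_0$ and $L_0$, in some order, into a bidiagonal pair. Such a transformation changes neither $\rho(W)$ nor $\alpha(\La,M)$.

\subsection{The pair for $X(t)$ belonging to class (i)}

Here we take $U=U_0$ and $L=L_0$. Then $c_k=1$, $d_k=m_k$ and
\begin{equation}\label{pair1}
x_k=0,\qquad y_k=m_{k+1}-m_k,\qquad q_k=m_k,\qquad 1\le k<S .
\end{equation}

\subsection{The pair for $X(t)$ belonging to class (ii)}

We reverse the order of the coordinates. Then $B^*(t)^T$ becomes $\mu(t)U+\la(t)L$. With $\nu=N-S>0$ we have $a_k=S-k$, $c_k=S+1-k$, $d_k=\nu+k$, and $b_k=\nu+k-1$ for $k\ge2$. Hence
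\begin{equation}\label{pair2}
x_k=y_k=1,\qquad q_k=a_kd_k,\qquad 1\le k<S .
\end{equation}

\subsection{The pair for $X(t)$ belonging to class (iii)}

Write a vector in \eqref{U0L0} as the sequence of differences $F_i-F_{i-1}$, where $F_0=0$. Since $l_0=0$, the matrices $U_0$ and $L_0$ act on $F$ by $l_i(F_{i+1}-F_i)$ and $m_i(F_{i-1}-F_i)$, respectively. Now reverse the order by setting $h_k=F_i$ with $i=S+1-k$. Then $B^*(t)^T$ becomes $\mu(t)U+\la(t)L$, where $c_k=m_i$, $b_k=d_k=l_i$, and for $k<S$
\begin{equation}\label{pair3}
a_k=m_i,\qquad x_k=m_i-m_{i-1},\qquad y_k=l_{i-1}-l_i,\qquad q_k=m_il_{i-1}.
\end{equation}

\section{Upper bounds using log-concavity}

In this section $(U,L)$ is an arbitrary bidiagonal pair, and $W(s,t)$ is defined by $\partial_tW=W(\la(t)U+\mu(t)L)$, $W(s,s)=I$. For any vector $h(0)$, the function $h(\tau)=W(t-\tau,t)h(0)$ solves
\begin{equation}\label{flow}
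\dot h=(\la U+\mu L)h,\qquad 0\le\tau\le T=t-s,
\end{equation}
with the coefficients $\la(t-\tau)$ and $\mu(t-\tau)$. We keep the letters $\la$ and $\mu$ for these. The matrix in \eqref{flow} is essentially non-negative, so positive solutions stay positive. All entries of $W$ are positive when $\La,M>0$.

We assume throughout the section that
\begin{equation}\label{condA}
x_k\ge0,\qquad (c_k-c_S)(d_{k+1}-d_1)<q_k,\qquad 1\le k<S .
\end{equation}
For a positive vector $h$ put
$$
f_k=\frac{a_kh_{k+1}}{h_k},\qquad g_k=\frac{b_kh_{k-1}}{h_k},\qquad
\sigma_k=\frac{f_k}{f_k+x_{k-1}},
$$
with $f_S=g_1=\sigma_S=0$. A term that has $f_S$, $g_1$, $\sigma_S$ or $q_0$ as a factor is read as zero, even if its other factors are undefined. For $1\le k<S$ we have $f_kg_{k+1}=q_k$, and we define $\delta_k=f_k-f_{k+1}-x_k$ and
\begin{equation}\label{Kdef}
\begin{split}
K_k={}&2q_k-q_{k-1}-q_{k+1}-x_ky_k+(y_{k+1}-y_k)f_{k+1}\\
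&-\frac{q_kx_k}{f_k}+\frac{q_{k-1}x_{k-1}}{f_k+x_{k-1}} .
\end{split}
\end{equation}
Finally, let
$$
\cK=\{h>0:\ \delta_k>0\ \mbox{ and }\ g_{k+1}\ge d_{k+1}-d_1\ \mbox{ for } 1\le k<S\}.
$$
Since $f_k=c_k-c_S+\sum_{j\ge k}\delta_j$, condition \eqref{condA} shows that $\cK$ contains every vector with sufficiently small positive $\delta_k$. So $\cK$ is not empty.

\begin{theorem}\label{general}
Let a bidiagonal pair satisfy \eqref{condA}, and let $K_k\ge0$ on $\cK$ for $1\le k<S$. Consider non-negative integrable $\la$ and $\mu$ with $\La,M>0$. Then $\ln\rho(W)$ is a concave functional of $\la$ for each fixed $\mu$, and
$$
\rho(W)\le\rho\left(e^{\La U+ML}\right).
$$
Equality holds if and only if $M\la=\La\mu$ almost everywhere on $[s,t]$.
\end{theorem}

The assumptions are algebraic and do not involve the time dependence. The proof uses two lemmas.

\begin{lemma}\label{identity}
Along a positive solution of \eqref{flow}, for $1\le k<S$,
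\begin{align}
\dot f_k/f_k&=-\la\delta_k+\mu(g_{k+1}-g_k-y_k),\label{fdot}\\
\dot\delta_k&=\la(f_{k+1}\delta_{k+1}-f_k\delta_k)
+\mu\bigl(K_k+g_k\sigma_k\delta_{k-1}-(g_{k+1}+y_k)\delta_k\bigr).\label{ddot}
\end{align}
Let, in addition, $\la=\la^0+\ep\xi$ and let $h(0)$ depend smoothly on $\ep$. Put $H_k=\ln h_k$ and denote $\partial/\partial\ep$ by a prime. Where all $\delta_k$ are positive, define
$$
v_k=(H'_{k+1}-H'_k)/\delta_k,\qquad Z_k=H''_k+f_k\delta_kv_k^2 .
$$
Then, for $1\le k\le S$,
\begin{equation}\label{Zdot}
\dot Z_k=\la f_k(Z_{k+1}-Z_k)+\mu g_k(Z_{k-1}-Z_k)-J_k,
\end{equation}
where
\begin{equation}\label{J}
\begin{split}
J_k={}&\la f_kf_{k+1}\delta_{k+1}(v_{k+1}-v_k)^2+\mu f_kK_kv_k^2\\
&+\mu g_k\delta_{k-1}(f_k+x_{k-1})(v_{k-1}-\sigma_kv_k)^2 .
\end{split}
\end{equation}
\end{lemma}

\noindent{\bf Proof.} We have
\begin{equation}\label{Hdot}
\dot H_k=\la(f_k-c_k)+\mu(g_k-d_k),
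\end{equation}
which gives \eqref{fdot} and the coefficient of $\la$ in \eqref{ddot}. Since $f_{k-1}=f_k+x_{k-1}+\delta_{k-1}$ and $f_{k-1}g_k=q_{k-1}$, the coefficient of $\mu$ in $\dot f_k$ equals
$$
q_k-q_{k-1}+g_k(x_{k-1}+\delta_{k-1})-y_kf_k,\qquad 1\le k\le S .
$$
Subtract the same expression for $k+1$. Then use $f_k=f_{k+1}+x_k+\delta_k$ and
$$
g_k(x_{k-1}+\delta_{k-1})=\frac{q_{k-1}x_{k-1}}{f_k+x_{k-1}}+g_k\sigma_k\delta_{k-1}.
$$
This gives the coefficient of $\mu$ in \eqref{ddot}.

Put $G_k=H'_{k+1}-H'_k=\delta_kv_k$. Then $f_k'=f_kG_k$ and $g_k'=-g_kG_{k-1}$. Differentiating \eqref{fdot} once and \eqref{Hdot} twice in $\ep$, we obtain
\begin{align}
\dot G_k={}&-\xi\delta_k+\la(f_{k+1}G_{k+1}-f_kG_k)+\mu(g_kG_{k-1}-g_{k+1}G_k),\label{Gdot}\\
\dot H''_k={}&2\xi f_kG_k+\la f_k(H''_{k+1}-H''_k+G_k^2)\nonumber\\
&+\mu g_k(H''_{k-1}-H''_k+G_{k-1}^2).\label{H2dot}
\end{align}
Let $Q_k=f_k\delta_kv_k^2=f_kG_k^2/\delta_k$. Then $\dot Q_k=\dot f_k\delta_kv_k^2+2f_kv_k\dot G_k-f_kv_k^2\dot\delta_k$. Substituting \eqref{fdot}, \eqref{ddot} and \eqref{Gdot}, we get
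\begin{align*}
\dot Q_k={}&-2\xi f_kG_k+\la f_k\bigl[Q_{k+1}-Q_k-G_k^2-f_{k+1}\delta_{k+1}(v_{k+1}-v_k)^2\bigr]\\
&+\mu\bigl[-g_kQ_k-f_kK_kv_k^2+f_kg_k\delta_{k-1}(2v_kv_{k-1}-\sigma_kv_k^2)\bigr].
\end{align*}
When this is added to \eqref{H2dot}, the terms with $\xi$ cancel. It remains to substitute
$$
G_{k-1}^2=Q_{k-1}-\delta_{k-1}(f_k+x_{k-1})v_{k-1}^2,\qquad f_k=\sigma_k(f_k+x_{k-1})
$$
and to collect the square in the last term of \eqref{J}. \qed

\begin{lemma}\label{cone}
Under the assumptions of Theorem~\ref{general}, a solution of \eqref{flow} with $\la,\mu\ge0$ that starts in $\cK$ stays in $\cK$. For $\La,M>0$ the positive eigenvector $\varphi$ of $\La U+ML$ is an interior point of $\cK$.
\end{lemma}

\noindent{\bf Proof.} Put $\zeta_k=g_k-d_k+d_1$, so that $\zeta_1=0$. By \eqref{fdot} and $g_{k+1}=q_k/f_k$,
\begin{equation}\label{zeta}
\dot\zeta_{k+1}=g_{k+1}\bigl[\la\delta_k+\mu(\zeta_k-\zeta_{k+1})\bigr].
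\end{equation}
Suppose that $\tau_0$ is the first instant at which some $\delta_k$ vanishes. Induction on $k$ in \eqref{zeta} gives $\zeta_k\ge0$ on $[0,\tau_0)$. So $h\in\cK$ and $K_k\ge0$ on this interval. Then \eqref{ddot} gives $\dot\delta_k\ge-C(\la+\mu)\delta_k$ with a constant $C$. Hence $\delta_k(\tau_0)>0$ for all $k$, a contradiction.

By the Perron--Frobenius theorem, $\varphi$ is a limit of the normalized vectors $e^{\tau(\La U+ML)}h$ with $h\in\cK$. Therefore $\delta_k\ge0$ and $K_k\ge0$ at $\varphi$. The right-hand sides of \eqref{ddot} and \eqref{zeta} vanish at $\varphi$ when $\la=\La$ and $\mu=M$.

If one $\delta_k$ is zero, then by \eqref{ddot} so are its neighbours, and hence all of them. In that case $f_k=c_k-c_S$, and \eqref{zeta} gives $g_{k+1}=d_{k+1}-d_1$. Since $f_kg_{k+1}=q_k$, this contradicts \eqref{condA}. Thus all $\delta_k$ are positive, and $\zeta_{k+1}=\zeta_k+\La\delta_k/M>0$. \qed

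\medskip

\noindent{\bf Proof of Theorem~\ref{general}.} Take two non-negative factors $\la^0$ and $\la^0+\xi$ with positive integrals, and let $0\le\ep\le1$. Choose $h(0)\in\cK$ independent of $\ep$. Then $Z_k(0)=0$, and $J_k\ge0$ by Lemma~\ref{cone}. The linear system \eqref{Zdot} has an essentially non-negative matrix and a non-positive forcing term. Hence $H''_k\le Z_k\le0$, that is, $\ln(Wh(0))_k$ is concave in $\ep$.

The same holds for $W^j$, which corresponds to $j$ repetitions of the interval. So the limit $\ln\rho(W)=\lim_j j^{-1}\ln(W^jh(0))_k$ is concave.

For the inequality, take $\la^0=(\La/M)\mu$ and $\xi=\la-\la^0$, so that $\int\xi=0$. Let $\Phi(\ep)$ be the value of $\ln\rho(W)$ for the factor $\la^0+\ep\xi$. At $\ep=0$ we have $W=e^{\La U+ML}$. By concavity it suffices to prove that $\Phi'(0)=0$, and that $\Phi''(0)<0$ unless $\xi=0$ almost everywhere.

Now let $h(0)$ be the Perron vector of $W$. This vector and $\Phi$ are analytic near $\ep=0$, and $H_k(T)=H_k(0)+\Phi(\ep)$. At $\ep=0$ the solution $h(\tau)$ is a multiple of $\varphi$. So $f_k$, $g_k$, $\delta_k>0$ and $K_k\ge0$ do not depend on $\tau$. Define a positive probability vector $\pi$ by $\pi_k\La f_k=\pi_{k+1}Mg_{k+1}$. At $\ep=0$, equation \eqref{Hdot} gives
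$$
\dot H'_k=\xi(f_k-c_k)+\la^0f_kG_k-\mu g_kG_{k-1}.
$$
Average this equation and \eqref{Zdot} over $\pi$, and integrate in $\tau$. The difference terms cancel, and we obtain
$$
\Phi'(0)=\sum_k\pi_k(f_k-c_k)\int_0^T\xi\,d\tau=0,\qquad
\Phi''(0)=-\int_0^T\sum_k\pi_kJ_k\,d\tau .
$$

Suppose that $\Phi''(0)=0$. Then all terms in \eqref{J} vanish for almost every $\tau$. Fix such a $\tau$ with $\mu(\tau)>0$. The first terms show that all $v_k$ have a common value $v$.

Assume that $v\ne0$. Then the second terms give $K_k=0$, and the third terms give $x_k=0$, for all $k<S$. So $K_k=2q_k-q_{k-1}-q_{k+1}+(y_{k+1}-y_k)f_{k+1}$. This affine function of $f_{k+1}$ is non-negative on $\cK$ and vanishes at the interior point $\varphi$, so it vanishes identically. Thus $2q_k=q_{k-1}+q_{k+1}$ for all $k$. This is impossible, because $q_0=q_S=0$ and $q_1>0$.

Hence all $G_k$ vanish almost everywhere on the set $\{\mu>0\}$. They are absolutely continuous, so their derivatives also vanish almost everywhere on this set, and \eqref{Gdot} gives $\xi=0$ there. On the set $\{\mu=0\}$ we have $\xi=\la\ge0$. Since $\int\xi=0$, it follows that $\xi=0$ almost everywhere. \qed

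\section{Upper bounds for classes (i)--(iii)}

In this section $\|\cdot\|$ is the $l_1$-norm, and $W$ is again the matrix defined in the introduction.

\begin{theorem}\label{classes}
Let $X(t)$ belong to one of the classes {\rm(i)--(iii)}, and let $\La,M>0$. Then \eqref{main} holds, with equality if and only if $M\la=\La\mu$ almost everywhere on $[s,t]$. The functional $\ln\rho(W)$ is concave in $\la$ for class {\rm(i)}, and concave in $\mu$ for classes {\rm(ii)} and {\rm(iii)}. For any two distributions at instant $s$,
\begin{equation}\label{tv}
\|\vp^*(t)-\vp^{**}(t)\|\le\frac{2}{\min_j\psi_j\,\min_k\varphi_k}\,e^{-\alpha(\La,M)},
\end{equation}
where $\psi$ and $\varphi$ are the positive left and right eigenvectors of $\La U_0+ML_0$, normalized by $\psi^T\varphi=1$.
\end{theorem}

\noindent{\bf Proof.} We check the assumptions of Theorem~\ref{general} for the pairs of Section~2. In classes (ii) and (iii) that theorem is applied with $\la$ and $\mu$ interchanged.

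{\it Class} (i). By \eqref{pair1}, condition \eqref{condA} reads $0<m_k$. Also $K_{S-1}=2m_{S-1}-m_{S-2}>0$. For $k\le S-2$ and $h\in\cK$, condition \eqref{classi} gives
$$
K_k=\gamma_k-\gamma_{k+1}\frac{m_{k+1}}{g_{k+2}}
\ge\gamma_k\left(1-\frac{m_{k+2}-m_1}{g_{k+2}}\right)\ge0 .
$$

{\it Class} (ii). By \eqref{pair2}, condition \eqref{condA} reads $(S-k)k<(S-k)(\nu+k)$. On $\cK$ we have $f_k>c_k-c_S=a_k$. For $2\le k<S$ this gives
$$
K_k=1-\frac{a_kd_k}{f_k}+\frac{(a_k+1)(d_k-1)}{f_k+1}
=\frac{(f_k-a_k)(f_k+d_k)}{f_k(f_k+1)}>0 .
$$
For $k=1$ we have $q_0=0$ in place of $(a_1+1)(d_1-1)=S\nu$. This adds the positive number $S\nu f_1/(f_1+1)$ to the last expression.

{\it Class} (iii). Let $i=S+1-k$. By \eqref{pair3}, condition \eqref{condA} reads $(m_i-m_1)l_{i-1}<m_il_{i-1}$. Write $f_k=m_i-\eta_i$. Then $\delta_k=\eta_{i-1}-\eta_i$, and the inequality $g_{k+1}\ge d_{k+1}-d_1$ means that $\eta_i\ge0$. So $\cK$ is given by\footnote{For the eigenvector of the homogeneous SIS model, the monotonicity of $\eta_i$ is Lemma~5.2 of \cite{Pol}.}
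$$
m_1=\eta_1>\eta_2>\dots>\eta_S\ge0 .
$$
Put $j=i-1$, so that $1\le j<S$, and substitute \eqref{pair3} into \eqref{Kdef}. The terms that do not contain $\eta$ cancel, and we obtain
\begin{equation}\label{K3}
K_k=(2l_j-l_{j-1}-l_{j+1})\eta_j-\eta_{j+1}\bigl(E_j(\eta_{j+1})-E_{j+1}(\eta_{j+1})\bigr).
\end{equation}
Here $E_S=0$ and, with $\hat l_j=l_j/j$,
$$
E_j(\eta)=\frac{l_j(m_{j+1}-m_j)}{m_{j+1}-\eta}
=\hat l_j\cdot\frac{1+2\kappa j}{1+\kappa(j+1)}\cdot\frac{m_{j+1}-m_1}{m_{j+1}-\eta}.
$$
For $0\le\eta\le m_1$ the last two fractions are positive and non-decreasing in $j$. They do not exceed $2$ and $1$, respectively. Therefore $E_j-E_{j+1}\le2(\hat l_j-\hat l_{j+1})$. On the other hand, the concavity of $\hat l_j$ gives
$$
2l_j-l_{j-1}-l_{j+1}=(j+1)(\hat l_j-\hat l_{j+1})-(j-1)(\hat l_{j-1}-\hat l_j)\ge2(\hat l_j-\hat l_{j+1}),
$$
where the subtracted term is absent for $j=1$. So \eqref{K3} yields $K_k\ge2(\hat l_j-\hat l_{j+1})(\eta_j-\eta_{j+1})\ge0$.

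It remains to prove \eqref{tv}. The matrix $We^{j(\La U_0+ML_0)}$ corresponds to factors with the integrals $(j+1)\La$ and $(j+1)M$. By \eqref{main}, its spectral radius is at most $e^{-(j+1)\alpha(\La,M)}$. Since $e^{j\alpha(\La,M)}e^{j(\La U_0+ML_0)}\to\varphi\psi^T$ as $j\to\infty$, we get
$$
\psi^TW\varphi=\rho(W\varphi\psi^T)\le e^{-\alpha(\La,M)} .
$$
Finally, $|u_j(s)|\le1$, and so
\begin{equation}\label{sumW}
\|\vp^*(t)-\vp^{**}(t)\|\le2\|\vu(t)\|\le2\sum_{j,k}W_{jk}.
\end{equation}
The last two estimates give \eqref{tv}. \qed

\medskip

The constant in \eqref{tv} depends on $\la$ and $\mu$ only through the ratio $\La/M$, and it is continuous in this ratio. For $T$-periodic factors with positive means put $\alpha_{\rm per}=-T^{-1}\ln\rho(W(0,T))$. By the Perron--Frobenius theorem this is the exact exponential rate of convergence. Theorem~\ref{classes} now gives the following statement.

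\begin{corollary}\label{means}
Let $X(t)$ belong to one of the classes {\rm(i)--(iii)}. Suppose that $t^{-1}\int_0^t\la\to\bar\la$ and $t^{-1}\int_0^t\mu\to\bar\mu$, where both limits are positive and finite. Then
$$
\limsup_{t\to\infty}\frac1t\ln\|\vp^*(t)-\vp^{**}(t)\|\le-\alpha(\bar\la,\bar\mu).
$$
No better bound in terms of $\bar\la$ and $\bar\mu$ exists, since constant factors attain this one. If the factors have a common period, then $\alpha_{\rm per}>\alpha(\bar\la,\bar\mu)$ unless $\bar\mu\la=\bar\la\mu$ almost everywhere.
\end{corollary}

The first assertion covers almost periodic factors, and almost every realization of stationary ergodic factors, whenever the means are positive and finite. For the two loss systems the constant can be made explicit.

\begin{corollary}\label{explicit}
For the Erlang and Engset loss systems and any $s<t$,
\begin{equation}\label{poly}
\|\vp^*(t)-\vp^{**}(t)\|\le2eS^2\,e^{-\alpha(\La,\,M+\ln S)} .
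\end{equation}
\end{corollary}

\noindent{\bf Proof.} Let $h$ solve \eqref{flow} for the pair $(U_0,L_0)$ with $h(0)=(1,\dots,1)^T$. The differences $\Delta_k=h_k-h_{k+1}$, $1\le k<S$, satisfy
\begin{align*}
\dot\Delta_k={}&\la\bigl[l_{k+1}\Delta_{k+1}-l_{k-1}\Delta_k+(2l_k-l_{k-1}-l_{k+1})h_{k+1}\bigr]\\
&+\mu\bigl[(k-1)\Delta_{k-1}-(k+1)\Delta_k\bigr].
\end{align*}
In both systems the sequence $l_0,\dots,l_S$ is concave, so $\Delta_k\ge0$. Hence the first row of $W$ has the largest sum.

Next, $(e^{\tau L_0})_{k1}=e^{-\tau}(1-e^{-\tau})^{k-1}$, which is at least $1/(eS)$ for $\tau=\ln S$. For this $\tau$,
$$
\sum_{j,k}W_{jk}\le S\sum_kW_{1k}\le eS^2(We^{\tau L_0})_{11}\le eS^2\rho(We^{\tau L_0}).
$$
Now apply \eqref{main} to $We^{\tau L_0}$ (it is an identity if $\La=0$) and use \eqref{sumW}. \qed

\bigskip

\noindent{\bf Example 1.} Consider the Erlang system at the critical mean load $\bar\la=S\bar\mu$. The vector $w_k=S+1-k$ satisfies $(U_0w)_k=-1$ and $(SU_0+L_0)w=-2w$. So $\alpha(S,1)=2$, and by Corollary~\ref{means} the rate of convergence is at least $2\bar\mu$ for every time dependence. The same vector shows that $\alpha(\La,M')\ge2M'$ whenever $\La\ge SM'$. Thus \eqref{poly} gives
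$$
\|\vp^*(t)-\vp^{**}(t)\|\le2e^{1-2M}\qquad\mbox{if }\La\ge S(M+\ln S).
$$

For comparison, the logarithmic norm with arbitrary constant weights $w_k>0$ gives the exponent $\int\min_k\bigl(-((\la U_0+\mu L_0)w)_k/w_k\bigr)d\tau$. Let arrivals and services alternate, so that $\la(\tau)\mu(\tau)=0$, and put $z=\max_kw_{k+1}/w_k$. Then this exponent is at most
$$
\La(1-z)+M\left(S-\frac{S-1}{z}\right)\le\La+SM-2\sqrt{(S-1)\La M}.
$$
At the critical load this corresponds to the rate $2\bar\mu\bigl(S-\sqrt{S(S-1)}\bigr)$, which tends to $\bar\mu$ as $S\to\infty$.

\bigskip

\noindent{\bf Example 2.} Consider the SIS model whose contact intensity $\la(t)$ and recovery intensity $\mu(t)$ have a common period and positive means. If $\vp^{**}$ is concentrated at $0$, then $\|\vp^*(t)-\vp^{**}(t)\|=2P\{X(t)>0\}$. So $\alpha_{\rm per}$ is the extinction rate. By Corollary~\ref{means} it exceeds the extinction rate of the averaged model for every population size $S\ge2$, period and amplitude, unless $\la$ and $\mu$ are proportional.

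In the two-season model of \cite{Pol}, $\la$ is constant and $\mu$ equals $\bar\mu-A$ and $\bar\mu+A$ in seasons of equal length. By Theorem~\ref{classes} the extinction rate is convex in $A$ and has a strict minimum at $A=0$. Hence it increases strictly on the whole range $0\le A\le\bar\mu$. No such statement is made about the mean time to extinction, which can move in either direction \cite{Pol}.

\bigskip

The next theorem determines which of the standard finite multi-server queues obey \eqref{main}.

\begin{theorem}\label{servers}
Let $l_k=1$ for $k<S$ and $m_k=\min(k,n)$, where $1\le n\le S$. The inequality \eqref{main} holds for all $\la$, $\mu$ and all intervals if and only if $n=1$ or $n=S$.
\end{theorem}

\noindent{\bf Proof.} For $n=1$ and $n=S$ the process belongs to class (i). Let $1<n<S$. The largest eigenvalue of $L_0$ is $-1$, and it is simple. Its left eigenvector is $(1,0,\dots,0)$, and its right eigenvector has $\varphi_1=\varphi_2$. Hence $(U_0\varphi)_1=0$, and $\alpha(\theta,1)=1+O(\theta^2)$ as $\theta\to0$.

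Let $h_k=1$ for $k\le n+1$ and $h_k=0$ otherwise. The vector $(\frac12U_0+L_0+I)h$ is non-negative, and its coordinate with index $n+1$ equals $\frac12$. Multiplying it by the positive left eigenvector of $\frac12U_0+L_0$, we find that $\alpha(\frac12,1)<1$.

Take $\mu=1$ on $[0,T]$. Take $\la=\frac12$ on $[0,\theta T]$ and $\la=0$ on the rest of the interval. Then
$$
\rho(W)\ge W_{11}\ge\left(e^{\theta T(U_0/2+L_0)}\right)_{11}e^{-(1-\theta)T},
$$
and therefore
$$
\limsup_{T\to\infty}\left(-\frac1T\ln\rho(W)\right)\le1-\theta\left(1-\alpha(\tfrac12,1)\right).
$$
For small $\theta>0$ this is less than $\alpha(\theta/2,1)=1+O(\theta^2)$. So \eqref{main} fails for large $T$. \qed

\section{Upper bounds for the whole spectrum}

For Poisson arrivals and affine service intensities, \eqref{main} is the first of a chain of inequalities. To prove the others we replace one particle by several non-colliding ones, as in \cite{KM,Sch}.

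\begin{theorem}\label{major}
Let $l_k=1$ for $k<S$ and $m_k=\beta_0+\beta_1k$ for $k\ge1$, where $\beta_0,\beta_1\ge0$ and $\beta_0+\beta_1>0$. Let $\La,M>0$. Denote by $\rho_1>\dots>\rho_S>0$ the eigenvalues of $W(s,t)$, and by $\alpha_1<\dots<\alpha_S$ those of $-(\La U_0+ML_0)$. Then, for $1\le r\le S$, the functional $\ln(\rho_1\cdots\rho_r)$ is concave in $\la$, and
\begin{equation}\label{maj}
\rho_1\cdots\rho_r\le e^{-(\alpha_1+\dots+\alpha_r)},
\end{equation}
with equality for $r=S$. In particular, $\sum_{i=0}^Sp_{ii}(s,t)\le1+\sum_{j=1}^Se^{-\alpha_j}$.
\end{theorem}

\noindent{\bf Proof.} Call $\vk\in\mathbb Z^r$ \emph{admissible} if $1\le k_1<\dots<k_r\le S$. Let $\chi$ be the indicator of the cube $\{1,\dots,S\}^r$. Put $(R_ih)(\vk)=h(\vk+\ve_i)$ and $m(x)=\beta_0+\beta_1x$. The $r$-th compound matrix of $W$ acts on antisymmetric functions $h$ on $\mathbb Z^r$ that vanish outside the cube. With time reversed as in \eqref{flow}, it is the Cauchy operator of the equation $\dot h=\chi\,(\la\cU+\mu\cL)h$, where
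$$
\cU=\sum_i(R_i-1),\qquad
(\cL h)(\vk)=\sum_i\bigl[m(k_i-1)h(\vk-\ve_i)-m(k_i)h(\vk)\bigr].
$$

On admissible tuples this system is essentially non-negative. Any admissible tuple can be reached from any other by upward steps followed by downward steps, and also in the opposite order. The time interval splits into two subintervals such that $\int\la>0$ on one and $\int\mu>0$ on the other. Hence every compound matrix of $W$ is positive. By the Perron--Frobenius theorem for these matrices, the eigenvalues of $W$ are positive and distinct, and $\rho_1\cdots\rho_r$ is the Perron root of the $r$-th compound.

Let $\la=\la^0+\ep\xi\ge0$ and fix $\ep$. For $v=(v_0,v_1,\dots,v_r)$ and admissible $\vk$ put
$$
D_v=v_0\frac{\partial}{\partial\ep}+\sum_iv_iR_i,\qquad
P_\vk(v)=\frac{(D_v^2h)(\vk)}{h(\vk)}-\left(\frac{(D_vh)(\vk)}{h(\vk)}\right)^2 .
$$
The quadratic form $P_\vk$ does not change when a constant is subtracted from $D_v$. We show that all $P_\vk$ are non-positive along a suitable solution.

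{\it Step 1: the initial condition.} For $k_1,\dots,k_r\ge1$ take
$$
h(\vk)=\det\left[\frac1{(S-r+j-k_i)!}\right]_{i,j=1}^r
=\frac{\prod_{i<j}(k_j-k_i)}{\prod_i(S-k_i)!},
$$
where $1/x!=0$ for $x<0$. This function does not depend on $\ep$ and is positive on admissible tuples.

Multiplying the entries of the matrix by $w^{S-r+j-k_i}$ multiplies the determinant by $w^{\deg\vk}$, where $\deg\vk=\sum_j(S-r+j-k_j)$. Differentiation at $w=1$ gives $(\sum_jR_jh)(\vk)=\deg\vk\cdot h(\vk)$. So the $i$-th row of the matrix of $P_\vk$ has the sum $-h(\vk+\ve_i)/h(\vk)\le0$.

The off-diagonal entries of this matrix are non-negative. Indeed, let $i<j$. If $\vk+\ve_i$ and $\vk+\ve_j$ are both admissible, then
$$
\frac{h(\vk+\ve_i+\ve_j)h(\vk)}{h(\vk+\ve_i)h(\vk+\ve_j)}=\frac{(k_j-k_i)^2}{(k_j-k_i)^2-1}>1 .
$$
Otherwise $h(\vk+\ve_i)h(\vk+\ve_j)=0\le h(\vk+\ve_i+\ve_j)$. A symmetric matrix with these two properties is negative semidefinite. So $P_\vk\le0$ at $\tau=0$.

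{\it Step 2: reduction of the directions.} Split an admissible $\vk$ into \emph{clusters}, that is, maximal runs of consecutive integers. Call $v$ \emph{adapted} to $\vk$ if $v_i$ is constant on each cluster and is zero on the cluster containing $S$, if there is one. For any $v$ define an adapted vector $\hat v$ as follows. Keep $\hat v_0=v_0$, and on each cluster that does not contain $S$ use the value of $v$ at its last index.

Suppose that $k_{i+1}=k_i+1$. By antisymmetry, $h(\vk+\ve_i)=0$, and $h(\vk+\ve_i+\ve_j)=0$ for $j\ne i,i+1$. Also $h(\vk+2\ve_i)=-h(\vk+\ve_i+\ve_{i+1})$, and this value is zero unless $i+1$ ends a cluster that does not contain $S$. It follows that
$$
P_\vk(v)=P_\vk(\hat v)-\sum_{i:\,k_{i+1}=k_i+1}(v_{i+1}-v_i)^2\,\frac{h(\vk+\ve_i+\ve_{i+1})}{h(\vk)}\le P_\vk(\hat v).
$$

Let $\omega(\tau)$ be the positive part of the maximum of $P_\vk(v)$ over admissible $\vk$ and adapted $v$ of unit Euclidean length. Since $|\hat v|^2\le r|v|^2$, we have
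\begin{equation}\label{allv}
P_\vk(v)\le r\omega|v|^2\qquad\mbox{for all admissible }\vk\mbox{ and all }v.
\end{equation}
The function $\omega$ is absolutely continuous and $\omega(0)=0$. At almost every $\tau$ with $\omega(\tau)>0$ we have $\dot\omega=\dot P_\vk(v)$, where $(\vk,v)$ is a maximizer.

Fix such $\tau$, $\vk$ and $v$. Put $Y=D_v-z$, where the constant $z$ is chosen so that $(Yh)(\vk)=0$. Then $(Y^2h)(\vk)=\omega h(\vk)$ and
\begin{equation}\label{omegadot}
h(\vk)\,\dot\omega=(Y^2\dot h)(\vk)-\omega\,\dot h(\vk).
\end{equation}
The constants in the symbols $O(\omega)$ below are uniform in $\tau\in[0,T]$.

{\it Step 3: arrivals.} Since $v$ is adapted, $Yh$ and $Y^2h$ are antisymmetric in the variables of each cluster. They also vanish when some coordinate exceeds $S$. So both vanish at every non-admissible point $\vk+\ve_i$.

Let $\vk+\ve_i$ be admissible, and let $v'$ be the indicator of the cluster that ends at $i$. The vector $v'$ is adapted. The first-order condition at the maximizer gives
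$$
(Yh)(\vk+\ve_i)=(D_{v'}Yh)(\vk)=\omega\,\langle v,v'\rangle\,h(\vk)=O(\omega).
$$
Together with \eqref{allv} at $\vk+\ve_i$, this yields $(Y^2h)(\vk+\ve_i)\le O(\omega)$. On points with positive coordinates $\chi\,\cU h=\cU h$. Therefore
$$
\bigl(Y^2(\la\chi\,\cU h)\bigr)(\vk)=\la(\cU Y^2h)(\vk)+2v_0\xi\,(\cU Yh)(\vk)\le(\la+|\xi|)\,O(\omega).
$$

{\it Step 4: services.} Since $v$ is adapted, the shifts in $Y^2$ can lead from $\vk$ out of the cube only when $k_r=S-1$, and then only to $\vk+2\ve_r$. The coefficient of this shift is $v_r^2$, and $(\cL h)(\vk+2\ve_r)=m(S)h(\vk+\ve_r)\ge0$. Hence $(Y^2\chi\cL h)(\vk)\le(Y^2\cL h)(\vk)$.

The commutator $R_i\cL-\cL R_i=\beta_1(1-R_i)$ commutes with $Y$. So $Y^2\cL=\cL Y^2+2\beta_1\sum_iv_i(1-R_i)Y$, and by Step~3
$$
(Y^2\cL h)(\vk)=\sum_im(k_i-1)\,(Y^2h)(\vk-\ve_i)+O(\omega).
$$
The coefficients $m(k_i-1)$ are non-negative. For the point $\vj=\vk-\ve_i$ there are three cases.
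\begin{enumerate}[(a)]
\item If $k_{i-1}=k_i-1$, then $(Y^2h)(\vj)=0$ by antisymmetry.
\item If $k_i=1$, then $h$ vanishes at all points whose $i$-th coordinate equals that of $\vj$. Hence
$$
(Y^2h)(\vj)=2v_i(Yh)(\vk)-v_i^2h(\vk+\ve_i)\le0 .
$$
\item If $\vj$ is admissible, put $\theta=-(Yh)(\vj)/h(\vk)$. This number is bounded, and $((Y+\theta R_i)h)(\vj)=0$. Using $(Yh)(\vk)=0$ and \eqref{allv}, we get
$$
(Y^2h)(\vj)+\theta^2h(\vk+\ve_i)=h(\vj)P_\vj(v+\theta\ve_i)\le O(\omega).
$$
\end{enumerate}
Since $h(\vk+\ve_i)\ge0$, in every case $(Y^2h)(\vj)\le O(\omega)$. Thus $(Y^2\chi\cL h)(\vk)\le O(\omega)$.

{\it Step 5: conclusion.} By \eqref{omegadot} and Steps 3 and 4, $\dot\omega\le C(\la+\mu+|\xi|)\,\omega$ almost everywhere. Gronwall's lemma gives $\omega\equiv0$. The choice $v=(1,0,\dots,0)$ shows that $\ln h(\vk)$ is concave in $\ep$. Repeating the interval as in the proof of Theorem~\ref{general}, we see that $\ln(\rho_1\cdots\rho_r)$ is concave.

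Now let $\la^0=(\La/M)\mu$ and $\xi=\la-\la^0$. At $\ep=0$ the generator is at all times a multiple of one matrix. Let $\psi$ and $\varphi$ be its left and right Perron vectors, with $\psi^T\varphi=1$. The first-order perturbation formula gives the derivative $\psi^T\cU\varphi\int\xi=0$ at $\ep=0$. Concavity then yields \eqref{maj}.

Equality for $r=S$ is Liouville's formula. So $(\ln\rho_j)$ is majorized by $(-\alpha_j)$, and the convexity of the exponential gives $\sum_j\rho_j\le\sum_je^{-\alpha_j}$. Finally, $\sum_ip_{ii}(s,t)=1+\sum_j\rho_j$. \qed

\section{Conclusion}

For the finite birth-death processes of classes (i)--(iii), the best rate of convergence guaranteed by the mean intensities is the spectral gap of the averaged process. In the periodic case the true rate is strictly larger unless the time dependence is a change of the time scale. Theorem~\ref{general} allows other models to be tested by algebraic inequalities. It is a sufficient condition, and we do not have a description of all processes that satisfy \eqref{main}. Countable state spaces are not treated here. The best bound in terms of mean values for the $M_t/M_t/n/S$ queue with $1<n<S<\infty$, where \eqref{main} fails, is also left open.

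\end{document}
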